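\documentclass[twocolumn]{article}
\usepackage{times,latexsym,amsmath,amssymb}
\usepackage[margin=0.75in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\diamond$}\medskip}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\J}{\mathcal{J}}

\begin{document}

\title{Breaking a Large Value Symmetry with a Small Decomposable
Encoding Needs a Large Alternating Section}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Value precedence breaks the $m!$ symmetries of $m$ interchangeable
values with a small chain of ternary constraints that loses no
propagation. We ask which other value symmetries can be broken so
economically. We allow any choice of representatives and any
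decomposable (DNNF) encoding, including acyclic networks of tables,
automata and decision diagrams. Let $G$ be a group on $m$ values whose
alternating sections have degree $m^{o(1)}$, such as any solvable
group. We prove that if such an encoding has size $K$, constrains at
least $6m^2\log m$ variables, and keeps between 1 and $M$ assignments
from every orbit, then $\log(KM)\geq(\log|G|)/m^{o(1)}$. This is
unconditional, and tight for each such group up to the factor
$m^{o(1)}$. For arbitrary groups, we also prove a lower bound on the
number of states in a functional chain that breaks all symmetry. It is
exact for full and partial interchangeability.
\end{abstract}

\section{INTRODUCTION}

The values in a constraint problem often stand for resources that look
alike. Sometimes they can be permuted at will (e.g.\ the colours in a
colouring). Sometimes only certain permutations are allowed (e.g.\ the
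processors of a network, which can be permuted only by its
automorphisms). Either way, a solver that ignores the symmetry repeats
its work. A standard remedy is to post a constraint that keeps one
assignment from each symmetry class \cite{cglr}.

For interchangeable values, this works very well. Law and Lee's value
precedence constraint breaks all the symmetry \cite{ll}, and Walsh
encoded it as a chain of ternary constraints on which local propagation
prunes as much as a global propagator \cite{w06}. The chain needs about
$m$ states to remove $m!$ symmetries. Walsh went on to consider partial
and wreath value interchangeability, and later showed that full
propagation of the lexicographic constraint is NP-hard for general
value symmetry \cite{w07}. This hardness result concerns particular
groups and particular representatives. It does not tell us which groups
have a small encoding when we are free to pick the representatives.

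In this paper, we show that exponential savings of this kind depend on
interchangeability. Its algebraic trace is a large alternating section.
We consider \emph{every} group $G$ on $m$ values whose alternating
sections have degree $m^{o(1)}$, and constraints on $n\geq 6m^2\log m$
variables that keep between 1 and $M$ assignments from each symmetry
class. If such a constraint has a decomposable encoding of size $K$,
we prove that
$$\log(KM)\ \geq\ \frac{\log|G|}{m^{o(1)}}$$
(Theorem \ref{main}). For polynomial $n$, a simple chain matches this up
to the factor $m^{o(1)}$. Such a group therefore has a decomposable
encoding of size $2^{m^{o(1)}}$ iff it has only $2^{m^{o(1)}}$ elements.
Leaving $2^{m^{o(1)}}$ symmetric copies of each assignment does not
help. We also give a lower bound for functional chains that holds for
all groups (Theorem \ref{exact}). It shows that, after a trivial merging
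of states, Walsh's encodings for full and partial interchangeability are
exactly optimal among such chains.

\section{BACKGROUND}

We have variables $X_1,\ldots,X_n$ over a set $V$ of $m\geq2$ values. A
constraint is a relation $R\subseteq V^n$. It is \emph{generalized arc
consistent} (GAC) on given domains iff each value left in a domain
extends to a tuple of $R$ within the domains. Logarithms are to base 2.

A \emph{value symmetry group} is a group $G\leq\Sym(V)$. It acts on
$V^n$ by $gx=(gx_1,\ldots,gx_n)$. We call $R$ an \emph{$M$-breaker} iff
it contains at least one and at most $M$ tuples from every orbit. A
1-breaker is \emph{complete}. Like value precedence, a breaker can be
posted on any problem with symmetry $G$. We assume nothing about how it
selects its tuples.

A \emph{section} of $G$ is a quotient of a subgroup. We write $a(G)$ for
the largest $k\geq5$ such that the alternating group $\Alt(k)$ is a
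section of $G$, and put $a(G)=4$ if there is none. If $k$ values are
interchangeable then $a(G)\geq k$. If $G$ is solvable then $a(G)=4$. For
$S\subseteq V$, the subgroups fixing $S$ as a set and value by value are
$G_S$ and $G_{(S)}$. The sets $gS$ are the \emph{images} of $S$. The set
of values fixed by $g$ is $\Fix(g)$.

A \emph{chain} consists of state variables $Y_1,\ldots,Y_{n+1}$ and
constraints $C_i(X_i,Y_i,Y_{i+1})$. It encodes the projection of its
solutions onto the $X_i$. It is \emph{functional} iff $Y_1$ is fixed and
$X_i$ and $Y_i$ determine $Y_{i+1}$. Chains are Berge-acyclic, so GAC on
each $C_i$ gives GAC on the encoded constraint.

Our main result covers a much wider class of encodings. A
\emph{decomposable circuit} builds relations with three kinds of gate:
leaves $X_i=v$, unions of two relations on the same variables, and
Cartesian products of two relations on disjoint sets of variables. Gates
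may be shared. The output is a relation on all $n$ variables, and the
size is the number of gates. This is smooth DNNF \cite{darwiche} over
finite domains, and two passes over the circuit enforce GAC. Unions may
overlap, and there need be no fixed variable order.

Automata and decision diagrams, deterministic or not, translate into
such circuits with polynomial overhead. So does any acyclic network of
table constraints, with any auxiliary variables. To see this, root a join
tree and charge each $X_i$ to one table containing it. For each tuple of
each table, take the product of the leaves for its charged variables and,
for each child table, the union of the gates of the compatible tuples.
Then simplify away empty relations and gates without variables. Networks
of bounded treewidth are covered by turning bags into tables.

\section{PRECEDENCE FOR ANY GROUP}

We begin with an upper bound. It is the branching rule of a GE-tree
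\cite{getree}, written as a chain.

\begin{theorem}\label{upper}
Every $G$ has a complete breaker encoded by a functional chain with at
most $|G|^{\log(m+1)}$ states, and hence by a decomposable circuit of
size $O(nm\,|G|^{\log(m+1)})$.
\end{theorem}
\myproof
Let $Y_i$ be the subgroup fixing the values of $X_1,\ldots,X_{i-1}$. We
require $X_i$ to be the least value in its $Y_i$-orbit. The
lexicographically least tuple of each orbit satisfies this. Suppose $x$
and $gx$ both satisfy it and agree before position $i$. Then $g\in Y_i$,
so $x_i$ and $gx_i$ are both least in the same orbit, and are equal.
Hence $x=gx$. Each change of state at least halves the subgroup. Every
state is therefore the stabilizer of at most $\log|G|$ values, and there
are at most $(m+1)^{\log|G|}$ of these.
\myqed

For interchangeable values this chain is value precedence, and it
reaches far fewer states than the bound suggests. We want to know when
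any encoding can make such a saving.

\section{PARTIAL AND WREATH VALUE INTERCHANGEABILITY}

For functional chains, counting orbits already gives a sharp bound. Let
$f(G)$ be the number of non-empty sets of the form $\Fix(g)$, where a set
and its images are counted once.

\begin{theorem}\label{exact}
If a functional chain encodes a complete breaker for $G$, then $Y_i$
takes at least $f(G)$ values whenever $m<i\leq n-m+1$.
\end{theorem}
\myproof
Split each tuple before position $i$. The value $y$ of $Y_i$ partitions
the breaker $R$ into sets $A_y\times B_y$. For an orbit $O$ of prefixes
and an orbit $O'$ of suffixes,
$$|R\cap(O\times O')|=\sum_y|A_y\cap O|\,|B_y\cap O'|.$$
The number of values of $Y_i$ is thus at least the rank of this matrix.
By completeness, the entry is also the number of $G$-orbits on
$O\times O'$.

Choose representatives $S_j=\Fix(g_j)$ for $1\leq j\leq f(G)$, in order
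of non-decreasing size. Prefixes and suffixes have length at least $m$.
We can therefore take $O_j$ and $O'_j$ to be the orbits of a prefix and a
suffix that use exactly the values in $S_j$. In either orbit, the number
of tuples fixed by $g$ is
$$\pi_j(g)=|G_{S_j}:G_{(S_j)}|\cdot
\#\{\mbox{images of $S_j$ in }\Fix(g)\}.$$
By Burnside's lemma, the entry for $O_j,O'_k$ is
$|G|^{-1}\sum_g\pi_j(g)\pi_k(g)$. These entries form the Gram matrix of
the $\pi_j$. Now $\pi_j(g_j)>0$, and $\pi_j(g_k)=0$ for $k<j$. Hence the
$\pi_j$ are linearly independent and their Gram matrix has rank $f(G)$.
\myqed

Suppose the values fall into interchangeable classes of sizes
$m_1,\ldots,m_s\geq2$. A permutation can fix $0,\ldots,m_j-2$ or $m_j$
values of class $j$, so $f(G)=\prod_jm_j-1$. Walsh's chain counts the
values used so far in each class \cite{w06}. We may stop the $j$th count
at $m_j-1$, since every value of the class is then allowed. After the
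first variable, the counts are not all zero. This leaves exactly $f(G)$
states. No other choice of representatives saves even one state in the
positions covered by the theorem.

Under wreath value interchangeability, with $k$ blocks of $p\geq2$
values, a fixed set is described by the multiset of its sizes in the
blocks. Hence
$$f(G)=\binom{k+p-1}{k}-1.$$
The chain suggested for this case in \cite{w06} stores a single pair of
indices and has $O(kp)$ states. It therefore cannot encode a complete
breaker for all $k$ and $p$.

\section{DECOMPOSABLE ENCODINGS}

The rank argument needs exact counts and a fixed split of the variables.
We have neither for general circuits and $M$-breakers. We show instead
that a circuit must know, roughly, which set of values is in use.

For $S,Z\subseteq V$, define
\begin{align*}
\phi(S)&=\log|G:G_{(S)}|,\\
\sigma(S)&=\log|G:G_S|,\\
\phi(S\mid Z)&=\phi(S\cup Z)-\phi(Z).
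\end{align*}
Thus $\phi(S)$ measures the symmetry visible in the values $S$, and
$\phi(V)=\log|G|$. The set $S$ has $2^{\sigma(S)}$ images. These
quantities do not change when we apply one element of $G$ to all
arguments. The number $2^{\phi(S\mid Z)}$ is the size of the
$G_{(Z)}$-orbit of a tuple listing $S$. Hence $\phi(S\mid Z)$ is
non-decreasing in $S$ and non-increasing in $Z$. It is either 0 or at
least 1, and it is at most $\log m$ when $|S|=1$. The definition also
gives the chain rule
$$\phi(S\cup T\mid Z)=\phi(S\mid Z)+\phi(T\mid Z\cup S).$$
We compare two sets of values by
$$\dist(S,T)=\phi(S\mid T)+\phi(T\mid S).$$

For Lemmas \ref{label} and \ref{pieces}, we fix $n\geq6m^2\log m$ and an
$M$-breaker $R$ with a decomposable circuit of size $K\leq m^m$. We write
$$\lambda=\log(2KM).$$

\begin{lemma}\label{label}
We can give every non-empty $S\subseteq V$ one of $K$ labels and an
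element $g_S\in G$ so that, whenever $S$ and $T$ have the same label,
$$\dist(g_SS,\,g_TT)\leq2\big(\lambda+\sigma(S)+\sigma(T)\big).$$
\end{lemma}
\myproof
We first cover $R$ by rectangles, as in \cite{bcms}. Call a gate $\rho$
\emph{balanced} iff its set of variables $I_\rho$ has size between $n/3$
and $2n/3$. Let $A_\rho$ be its relation. Let $B_\rho$ contain those
assignments $b$ to the remaining variables for which
$A_\rho\times\{b\}\subseteq R$.

Given $x\in R$, walk down from the output. At a union, move to an input
containing the restriction of $x$. At a product, move to an input with at
least half of its variables. Throughout, substituting any tuple of the
current gate into $x$ gives a tuple of $R$. The first gate with at most
$2n/3$ variables is balanced. Thus $R$ is the union of
$A_\rho\times B_\rho$ over the balanced gates. These gates are our
labels.

Let $\alpha_\rho(S)$ be the fraction of tuples in $S^{I_\rho}$ that lie
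in $A_\rho$ and use every value of $S$. Define $\beta_\rho(S)$ from
$B_\rho$ in the same way.

\emph{Every orbit is represented.} Call $x\in S^n$ \emph{full} iff, for
each balanced $\rho$, it uses every value of $S$ both inside and outside
$I_\rho$. The fraction of $S^n$ that is not full is at most
$2Km\,e^{-n/(3m)}\leq1/2$. Map each full $x$ to some $gx\in R$. This
tuple lies in some $A_\rho\times B_\rho$, and both its halves use exactly
the values $gS$. Two full tuples with the same image differ by an element
of $G_S$. Each image thus has at most
$|G_S:G_{(S)}|=2^{\phi(S)-\sigma(S)}$ preimages. Summing over the images
$S'$ of $S$,
$$\sum_\rho\sum_{S'}\alpha_\rho(S')\beta_\rho(S')
\geq2^{\sigma(S)-\phi(S)-1}.$$
There are at most $K2^{\sigma(S)}$ terms. We can therefore choose a label
$\rho$ and an element $g_S$ with
\begin{equation}\label{low}
\alpha_\rho(g_SS)\,\beta_\rho(g_SS)\geq2^{-\phi(S)}/(2K).
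\end{equation}

\emph{No orbit is represented too often.} Take any non-empty $S$ and $T$.
Consider the tuples using exactly the values $S$ inside $I_\rho$ and
exactly the values $T$ outside. The group $G_S\cap G_T$ acts on them, and
each has stabilizer $G_{(S\cup T)}$. Each orbit of this action has at
least $2^{\phi(S\cup T)-\sigma(S)-\sigma(T)}$ tuples, of which at most
$M$ lie in $R$. Hence
\begin{equation}\label{high}
\alpha_\rho(S)\,\beta_\rho(T)\leq
M\,2^{\sigma(S)+\sigma(T)-\phi(S\cup T)}.
\end{equation}

Now let $S$ and $T$ share the label $\rho$, and put $S'=g_SS$ and
$T'=g_TT$. We bound
$\alpha_\rho(S')\beta_\rho(S')\alpha_\rho(T')\beta_\rho(T')$ from below
by (\ref{low}), and from above by (\ref{high}) applied to $(S',T')$ and
to $(T',S')$. This gives
$$\frac{2^{-\phi(S')-\phi(T')}}{4K^2}\leq
M^2\,2^{2\sigma(S)+2\sigma(T)-2\phi(S'\cup T')}.$$
Taking logarithms proves the lemma.
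\myqed

The lemma is easiest to use on sets which $G$ does not move.

\begin{theorem}\label{partial}
Let $G$ be the group of a partial interchangeability with $s\geq1$
classes of size at least two, and let $n\geq6m^2\log m$. If an
$M$-breaker has a decomposable circuit of size $K$, then $2KM>2^{s/8}$.
\end{theorem}
\myproof
Suppose $\lambda\leq s/8$, so that $K\leq m^m$. Consider the $2^s-1$
non-empty unions of these classes. Each is fixed by $G$ and has
$\sigma=0$. The distance between two of them is at least the number of
classes on which they differ. By Lemma \ref{label}, at most
$\sum_{j\leq s/4}\binom{s}{j}\leq2^{0.82s}$ of them share a label. Thus
$2^s-1\leq2^{s/8-1}\,2^{0.82s}<2^{s-1}$, which is false.
\myqed

\section{BLOCKS OF VALUES}

In general, $G$ may move every non-trivial set of values. The elements
$g_S$ can then bring distant sets together. We need more distant sets
than the group has ways of rearranging them. We look for these in its
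blocks.

We use the usual \emph{structure tree} of $G$. The root is $V$ and its
children are the orbits of $G$ on $V$ (a single child if $G$ is
transitive). Within each orbit, we take a maximal chain of $G$-invariant
partitions, ending in the single values. The classes of these partitions
form the successive levels below that orbit. Nodes on one level of one
orbit have equal size. By maximality, the stabilizer of any internal node
other than the root acts primitively on its children. We order $V$ by a
depth-first traversal of the tree.

We need one published result, which depends on the classification of
finite simple groups. Mar\'oti \cite[Theorem 1.1]{maroti} proved that a
primitive group $P$ of degree $d$ satisfies one of the following:
\begin{enumerate}
\item[(i)] $\Alt(k)^r\leq P\leq\Sym(k)\wr\Sym(r)$, acting on $r$-tuples
of $j$-element subsets of $k$ objects, with $d=\binom{k}{j}^r$;
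\item[(ii)] $P$ is $M_{11}$, $M_{12}$, $M_{23}$ or $M_{24}$ in its
4-transitive action;
\item[(iii)] $|P|<d^{1+\lfloor\log d\rfloor}$.
\end{enumerate}
Write $a=a(G)$. If $P$ is a section of $G$, it follows that
$|P|\leq d^{a+\log d}$. Indeed, in case (i) we have $k\leq a$,
$k^r\leq d$ and $r\leq\log d$, while $|P|\leq k^{kr}r^r$. In case (ii),
$|P|<d^7$ and $a+\log d>7$. We set
$$L=\lceil(a+\log m)\log m\rceil,$$
and note that $L\geq5\log m\geq5$.

For a value $v$, let $G^v$ be the subgroup that fixes, as a set, every
child of every proper ancestor of the leaf $v$.

\begin{lemma}\label{path}
$|G:G^v|\leq2^L$, and $G^v$ fixes the set $\{u:u\leq v\}$.
\end{lemma}
\myproof
The children of the root are fixed by $G$. Walk down towards $v$. Once a
node with $d$ children is fixed, fixing all its children multiplies the
index by at most $d^{a+\log m}$. The product of these numbers $d$ is the
size of the orbit of $v$, which is at most $m$. Finally, $\{u:u\leq v\}$
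is a union of children of proper ancestors of $v$.
\myqed

We will descend the tree several levels at a time. Put
$$z=\sqrt{\log m\cdot\log(2L)},\quad q=\lceil2^z\rceil,\quad
\theta=176Lq.$$
Since $z\leq L/\sqrt5$, we have $\log(2q)\leq z+2\leq L$. An internal
node is \emph{wide} iff it is the root or has more than $q$ children. Its
\emph{parts} are then its children. Any other internal node is
\emph{narrow}. Its parts are its descendants on the deepest level that
contains at most $q$ of them. In both cases, the parts partition the node
and are permuted by its stabilizer.

Given a set $\J$ of disjoint internal nodes, a \emph{piece} is either one
part of a narrow node in $\J$, or a union of parts of one wide node in
$\J$. Disjoint sets $\Delta_1,\ldots,\Delta_r$ are \emph{$c$-independent}
iff $\phi(\Delta_i\mid\bigcup_{j\neq i}\Delta_j)\geq c$ for every $i$.
The next lemma is the main step.

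\begin{lemma}\label{pieces}
A $\theta$-independent family of pieces has at most $\lambda+L|\J|$
members.
\end{lemma}
\myproof
Suppose $\Delta_1,\ldots,\Delta_r$ is such a family with
$r>\lambda+L|\J|$. Let $N$ be the subgroup fixing each $\Delta_i$ as a
set. Choose one leaf $v$ below each node of $\J$ and intersect the groups
$G^v$. The result has index at most $2^{L|\J|}$. It fixes every node of
$\J$ and every piece of a wide node, and gives each other piece at most
$q$ images. Hence
\begin{equation}\label{index}
K\,|G:N|\leq2^{\lambda+L|\J|}q^r<(2q)^r.
\end{equation}

\emph{A grid of sets.} Let $Z_i=\bigcup_{j\neq i}\Delta_j$, and write
$\psi_i(S)=\phi(S\mid Z_i)$ for $S\subseteq\Delta_i$. For
$1\leq k\leq16q$, let $P_i(k)$ be the shortest initial segment of
$\Delta_i$ on which $\psi_i$ is at least $11Lk$. It exists because
$\psi_i(\Delta_i)\geq\theta$. One value adds at most $\log m$ to
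$\psi_i$, so
\begin{equation}\label{grid}
11Lk\leq\psi_i(P_i(k))\leq11Lk+L.
\end{equation}
For $t\in\{1,\ldots,16q\}^r$, let $S(t)=\bigcup_iP_i(t_i)$. If $v_i$ is
the last value of $P_i(t_i)$, then
$N\cap G^{v_1}\cap\cdots\cap G^{v_r}$ fixes $S(t)$. By (\ref{index}) and
Lemma \ref{path},
$$\sigma(S(t))\leq r\log(2q)+rL\leq2rL.$$

\emph{Many grid points are close.} Classify the $(16q)^r$ vectors $t$ by
the label of $S(t)$ and the coset $g_{S(t)}N$. By (\ref{index}), some
class has more than $8^r$ members. Let $t$ and $u$ belong to it, so that
$h=g_{S(t)}^{-1}g_{S(u)}$ lies in $N$. Since $\lambda<r$, Lemma
\ref{label} gives
\begin{equation}\label{close}
\dist(S(t),hS(u))\leq2(\lambda+4rL)\leq10rL.
\end{equation}

\emph{Few grid points can be close.} Let $S=\bigcup_iS_i$ and
$T=\bigcup_iT_i$ with $S_i,T_i\subseteq\Delta_i$. By the chain rule and
monotonicity,
\begin{align*}
\phi(S\mid T)&=\sum_i\phi(S_i\mid T\cup S_1\cup\cdots\cup S_{i-1})\\
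&\geq\sum_i\phi(S_i\mid T_i\cup Z_i)\\
&\geq\sum_i\max\{0,\ \psi_i(S_i)-\psi_i(T_i)\}.
\end{align*}
Exchanging $S$ and $T$ and adding, we get
$$\dist(S,T)\geq\sum_i|\psi_i(S_i)-\psi_i(T_i)|.$$
The element $h$ fixes $\Delta_i$ and $Z_i$, so it preserves $\psi_i$. By
(\ref{grid}),
$$\dist(S(t),hS(u))\geq10L\sum_i|t_i-u_i|.$$
With (\ref{close}), this gives $\sum_i|t_i-u_i|\leq r$. For fixed $t$, at
most $2^r\binom{2r}{r}\leq8^r$ integer vectors $u$ satisfy this. The class
has more members than that, a contradiction.
\myqed

\section{VALUE SYMMETRY WITHOUT INTERCHANGEABILITY}

We now push all the symmetry of $G$ down the tree. Lemma \ref{pieces}
limits how much is lost at each step, and nothing is left at the bottom.

\begin{theorem}\label{main}
Let $G$ be any group on $m\geq2$ values, let $n\geq6m^2\log m$, and let
$L=\lceil(a(G)+\log m)\log m\rceil$. If an $M$-breaker for $G$ has a
decomposable circuit of size $K$, then
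$$\log|G|\leq2^{21}L^4\,2^{4\sqrt{\log m\cdot\log(2L)}}\,\log(2KM).$$
\end{theorem}
\myproof
If $K>m^m$ then $K>|G|$ and we are done. Otherwise the lemmas apply. We
build sets $\J_0,\J_1,\ldots$ of disjoint internal nodes. The first
contains only the root, so $\phi(\bigcup\J_0)=\log|G|$. In round $\ell$,
write $s=|\J_{\ell-1}|$. We replace each node of $\J_{\ell-1}$ by its
parts, and then delete parts one at a time in two stages. The
\emph{contribution} of a part $\Delta$ is $\phi(\Delta\mid Z)$, where $Z$
is the union of the other parts still present. Deleting $\Delta$ lowers
$\phi$ of the union by exactly its contribution.

In the first stage, we delete parts with contribution 0 for as long as
there are any. This loses nothing, and the survivors are 1-independent.
To count them, bundle the surviving parts of each wide node, $\theta$ at a
time, until fewer than $\theta$ remain. The union of a bundle is a piece.
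By the chain rule and monotonicity, these pieces are
$\theta$-independent. Lemma \ref{pieces} allows at most $\lambda+Ls$ of
them. Each node, wide or narrow, has at most $\theta$ unbundled
survivors. The number of survivors is thus at most
$$\theta(\lambda+Ls)+\theta s\leq2\theta(\lambda+Ls).$$

In the second stage, we forget the bundles and delete parts with
contribution below $\theta$ for as long as there are any. This lowers
$\phi$ of the union by at most $2\theta^2(\lambda+Ls)$. Let $\J_\ell$ be
what remains. It contains no leaf, since $\theta>\log m$. It is a
$\theta$-independent family of pieces for $\J_{\ell-1}$, so
$|\J_\ell|\leq\lambda+Ls$ by Lemma \ref{pieces}.

As $\lambda\geq1$, induction gives
$$|\J_\ell|\leq\lambda+L|\J_{\ell-1}|\leq\lambda(2L)^\ell.$$
Round $\ell$ therefore loses at most $2\theta^2\lambda(2L)^\ell$.

It remains to bound the number of rounds. Let $\Delta$ be a node other
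than the root, $\Delta'$ a part of $\Delta$, and $\Delta''$ a part of
$\Delta'$. Whether $\Delta$ is wide or narrow, it has more than $q$
descendants on the level of $\Delta''$. Hence $|\Delta''|<|\Delta|/q$.
Starting from the root, we can thus pass to a part at most
$D=\lfloor2\log m/\log q\rfloor+2$ times. Every internal node has a part,
so $\J_D$ is empty. Adding up the losses,
$$\log|G|\leq\sum_{\ell=1}^D2\theta^2\lambda(2L)^\ell
\leq4\theta^2(2L)^D\lambda.$$
Since $2^z\leq q\leq2^{z+1}$, we have $(2L)^D\leq4L^22^{2z}$ and
$\theta^2\leq4\cdot176^2L^22^{2z}$. Finally, $64\cdot176^2<2^{21}$.
\myqed

When $a(G)=m^{o(1)}$, the factor multiplying $\log(2KM)$ is $m^{o(1)}$.
Theorems \ref{upper} and \ref{main} then meet.

\begin{corollary}\label{tight}
Consider a family of groups with $m\to\infty$ and $a(G)=m^{o(1)}$, and
let $6m^2\log m\leq n\leq m^{O(1)}$. The following are equivalent:
\begin{enumerate}
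\item $|G|\leq2^{m^{o(1)}}$;
\item some complete breaker has a functional chain with at most
$2^{m^{o(1)}}$ states;
\item some $M$-breaker has a decomposable circuit of size $K$, where
$KM\leq2^{m^{o(1)}}$.
\end{enumerate}
If instead $\log|G|=m^{\delta+o(1)}$ for a fixed $\delta>0$, the smallest
decomposable circuit for any complete breaker has size
$2^{m^{\delta+o(1)}}$.
\end{corollary}

For example, suppose we assign tasks to the $m=2^k$ processors at the
leaves of a complete binary tree. This is wreath value interchangeability
over $k$-tuples with two choices in each position. The group is solvable
and has order $2^{m-1}$. Every decomposable encoding of an $M$-breaker on
at least $6m^2\log m$ tasks thus has $KM\geq2^{m^{1-o(1)}}$.

We can also read Theorem \ref{main} as a converse to the encoding of
value precedence.

\begin{corollary}\label{converse}
Fix $0<\delta\leq1$, let $m$ be sufficiently large, and let
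$n\geq6m^2\log m$. Suppose $|G|\geq2^{m^\delta}$, and some $M$-breaker
has a decomposable circuit of size $K$ with $KM\leq2^{m^{\delta/2}}$.
Then $a(G)>m^{\delta^2/100}$.
\end{corollary}
\myproof
Otherwise $2L\leq m^{\delta^2/100+o(1)}$. Theorem \ref{main} gives
$\log|G|\leq m^{0.04\delta^2+0.4\delta+0.5\delta+o(1)}<m^\delta$.
\myqed

We used $a(G)$ only to bound $k$ in case (i) of Mar\'oti's theorem. The
conclusion of Corollary \ref{converse} is therefore quite concrete. Some
block of values has sub-blocks indexed by tuples of subsets of
$k>m^{\delta^2/100}$ objects, and every even permutation of these objects
is induced by a symmetry. Up to parity, the objects are interchangeable.

\section{RELATED WORK}

Crawford {\it et al.}\ introduced lex-leader constraints \cite{cglr}, and
Luks and Roy studied the size of the resulting formulas \cite{lr}. Value
precedence is due to Law and Lee \cite{ll}, and its encodings as chains
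to Walsh \cite{w06}. Roney-Dougal {\it et al.}\ break any value symmetry
during search in polynomial time per node \cite{getree}. Their method
restricts the branching variable and does not prune later ones. Walsh
showed that pruning all values under the lex-leader constraint is
NP-hard, even for interchangeable pairs \cite{w07}. Bessiere {\it et al.}\
gave an automaton that makes this fixed-parameter tractable in the number
of symmetries \cite{param}.

Two earlier papers ask, as we do, whether other representatives help.
Narodytska and Walsh showed that each of a broad class of orderings is
NP-hard for some group \cite{nw}. That group depends on the ordering and
acts on whole assignments. Anders {\it et al.}\ showed that efficiently
computable complete predicates for row and column symmetry would put
graph isomorphism in coNP \cite{abr}. They allow arbitrary circuits and
treat variable symmetry. We restrict the circuits, and in return obtain
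unconditional bounds that apply group by group and allow incomplete
symmetry breaking.

Several of our tools are standard. The rank method goes back to Mehlhorn
and Schmidt \cite{ms}, and rectangle covers for DNNF to Bova {\it et al.}\
\cite{bcms}. The function $\phi$ is an entropy function of the kind that
Chan and Yeung associate with subgroups \cite{cy}. Bounding primitive
groups by restricting their composition factors originates with Babai,
Cameron and P\'alfy \cite{bcp}. Corollary \ref{converse} is similar in
spirit to Babai and Pyber's theorem that a group with few orbits on
subsets has a large alternating composition factor \cite{bp}.

\section{CONCLUSIONS}

We have studied how far the encoding of value precedence can be extended.
For groups whose alternating sections have degree $m^{o(1)}$, and a
sufficiently large polynomial number of variables, we determined the
logarithm of the optimal decomposable encoding size up to a factor
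$m^{o(1)}$. It is governed by the order of the group alone. For
functional chains, we found the exact number of states needed under full
and partial interchangeability.

Several questions remain. Can the factor $m^{o(1)}$ be made
polylogarithmic for solvable groups? Which groups with large alternating
sections have small encodings? Theorem \ref{partial} shows that not all
of them do, and set variables of cardinality two are a natural test case.
Finally, our bounds do not cover arbitrary propagators, or cyclic
decompositions that happen to achieve GAC. Extending them to CNF
decompositions would need monotone circuit lower bounds \cite{bknw}.

\end{document}
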